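# Exact Minimax Bounds for Estimating Upward Rank Mobility Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the upward rank mobility curve of Lai, Shih, and Chen (2025) can be estimated when the income marginals are unknown and smoothness is replaced by positive dependence. If parent and child incomes are affiliated and the required rank gain $\tau\in(0,1)$ is fixed, the minimax integrated mean squared error is asymptotic to $M(\tau)/\sqrt{\pi n}$. Here $M(\tau)$ is an explicit supremum over partitions of an interval, and $M(\tau)\sim\pi/(32\tau)$ as $\tau\to0$. For $\tau=0$, we find the exact constant over stochastically monotone copulas with density at most an integer $K\ge2$. Both results follow from a local efficiency bound and a construction of least favorable copulas, and one rank-based estimator attains all the bounds. At every curve in these classes that has a jump, the empirical Bernstein estimator misses the local bound for every deterministic order $m\le n$. The empirical beta estimator nevertheless attains the minimax rate.

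## 1 Introduction

A basic question about economic opportunity is how often children reach a higher position in the income distribution than their parents. Bhattacharya and Mazumder (2011) measure this by the probability that a child gains more than $\tau$ in rank, given the parents' income class. Lai, Shih, and Chen (2025), hereafter LSC, condition on the exact parental rank and obtain a curve, which they express through a copula derivative. For copulas with Lipschitz third derivatives, they report a mean squared error of order $n^{-4/5}$ for a Bernstein estimator. On the basis of simulations, they recommend the order $m=n^{1/2}$.

Smoothness is not always plausible in this setting. A means-tested program, for example, can make children's prospects discontinuous in parental income. Positive dependence is often easier to defend, in the form of stochastic monotonicity (Lee, Linton, and Whang, 2009) or affiliation (Milgrom and Weber, 1982). All the simulation designs of LSC are affiliated.

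This paper finds the best possible accuracy under such restrictions, including the constant. We use integrated mean squared error (IMSE), the square of the criterion in the simulations of LSC, and obtain three results.

First, we derive a local efficiency bound. Suppose the copula is stochastically monotone and its density is bounded near the line that defines the curve $u$. Then the local minimax IMSE is
$$
\frac{1}{\sqrt{\pi n}}\sum_s\sqrt{s(1-s)}\,\{u(s+)-u(s-)\}^2+o(n^{-1/2}).
$$
The leading term is the cost of not knowing the parental income distribution, and it disappears when that distribution is known.

Second, we maximize the sum over copulas. We do so under affiliation for every $\tau\in(0,1)$, and under stochastic monotonicity with an integer density bound for $\tau=0$. This gives exact global minimax constants, in the spirit of Pinsker (1980). An isotonic regression followed by beta smoothing attains both the local and the global bounds.

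Third, we compute the IMSE of the Bernstein estimator under the conditions of the local bound. At a curve with a jump, the recommended order $n^{1/2}$ gives an IMSE of order $n^{-1/4}$, whereas $n^{-1/2}$ is attainable.

The closest work on copula derivatives, besides LSC, is Janssen, Swanepoel, and Veraverbeke (2016), who study Bernstein estimators under smoothness. Schärer and Trutschnig (2026) prove uniform consistency of Bernstein and checkerboard estimators when the conditional distribution is continuous. These results concern particular estimators and exclude jumps. We are not aware of an earlier exact lower bound for the mobility curve.

Our analysis also builds on isotonic estimation (Zhang, 2002; Mösching and Dümbgen, 2020). There the regressor is observed and the typical squared error is of order $n^{-2/3}$. Here the regressor is an unobserved population rank. The resulting slowdown has the same source as that of empirical quantile functions with jumps (Bobkov and Ledoux, 2019). Smoothing an isotonic fit is an established idea (Mammen, 1991), as is weighting order statistics by beta kernels (Harrell and Davis, 1982). Our contributions are the efficiency of this combination and the solution of the extremal problems over copulas.

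Section 2 describes the classes of distributions and their least favorable members. Section 3 gives the estimator and the minimax theorems, Section 4 treats Bernstein estimators, and Section 5 concludes. Appendix A contains the proofs.

## 2 Mobility Curves without Smoothness

### 2.1 Definition

We observe $n$ independent copies of parental and child income $(Y_0,Y_1)\sim P$. The marginal distribution functions $F_0,F_1$ are continuous and unknown. Put $U=F_0(Y_0)$, $V=F_1(Y_1)$, and $H(v|x)=\Pr(V\le v\mid U=x)$ for $x\in(0,1)$ and $v\in\mathbb R$. For a fixed $\tau\in[0,1)$, the upward rank mobility curve is
$$
u(s)\equiv\Pr(V>U+\tau\mid U=s)=1-H(s+\tau|s),
$$
which vanishes for $s\ge1-\tau$. An estimator may be any measurable function of the sample, and its risk is
$$
\operatorname{IMSE}(\widehat u,P)\equiv\mathrm E\|\widehat u-u\|^2,\qquad \|f\|^2\equiv\int_0^{1-\tau}f(s)^2\,ds.
$$

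**Definition 1.** We consider three classes of distributions. In the first two, the inequality is required for all $x<x'$ and $v<v'$.

1. $\mathcal A$ (affiliation): the copula has a density with $c(x',v)c(x,v')\le c(x,v)c(x',v')$.
2. $\mathcal H$ (reversed hazard rate ordering):
$$
H(v|x')H(v'|x)\le H(v|x)H(v'|x').\tag{1}
$$
3. $\mathcal B_K$: $H(v|x)$ is nonincreasing in $x$, and the copula has a density bounded by $K$.

Conditions on $H$ refer to a suitable version, such as the one obtained by taking left limits in $x$. Integration gives $\mathcal A\subset\mathcal H$. See Fuchs and Tschimpke (2023), who call property (1) MK-TP2. Our local results need only the following condition.

**Assumption 1.** For some $K\ge1$:

(i) $H(v|x)$ is nonincreasing in $x$ for every $v$.

(ii) $H(\cdot|x)$ is $K$-Lipschitz on $[x+\tau-1/K,\;x+\tau+1/K]$ for every $x$.

Every member of $\mathcal B_K$ satisfies Assumption 1. For positive $\tau$, affiliation implies it without any further restriction.

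**Proposition 1.** *If $\tau>0$, every $P\in\mathcal H$ satisfies Assumption 1 with $K=2/\tau$. Under Assumption 1, $u(s)+Ks$ is nondecreasing and $u(s)\le K(1-\tau-s)_+$.*

The curve can therefore jump only upward, and only inside $(0,1-\tau)$. We measure its jumps by
$$
\mathcal J(u)\equiv\sum_{0<s<1}\sigma(s)\{u(s+)-u(s-)\}^2,\qquad\sigma(s)\equiv\sqrt{s(1-s)}.
$$

### 2.2 Least Favorable Copulas

For $\tau\in(0,1)$ and an integer $K\ge2$, define
$$
M(\tau)\equiv\sup\sum_{i=1}^k\sigma(s_i)\left(\frac{s_{i+1}-s_i}{s_{i+1}-s_i+\tau}\right)^2,\qquad M_0(K)\equiv\sum_{j=1}^{K-1}\sigma(j/K).\tag{2}
$$
The supremum is over all $k\ge1$ and $0<s_1<\dots<s_{k+1}=1-\tau$.

**Proposition 2.**

*(a) Let $\tau\in(0,1)$. Every curve from $\mathcal H$, and every pointwise limit of such curves, satisfies $\mathcal J(u)\le M(\tau)$. The supremum of $\mathcal J$ over $\mathcal A$ equals $M(\tau)$. Moreover, $\tau M(\tau)\to\pi/32$ as $\tau\to0$.*

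*(b) Let $\tau=0$ and let $K\ge2$ be an integer. Every curve from $\mathcal B_K$, and every pointwise limit of such curves, satisfies $\mathcal J(u)\le M_0(K)$. Equality is attained in $\mathcal B_K$.*

The extremal copula in (b) describes $K$ equal income classes, with independence within classes and no movement between them.

In (a), the supremum is approached by the following *staircase copulas*. Given a partition as in (2), put $s_0=v_0=0$ and $v_i=s_i+\tau$ for $i\ge1$. Define a continuous increasing function by
$$
B(v)=v\ \text{ on }[0,v_1],\qquad B(v)=B(v_i)\frac{v-s_i}{\tau}\ \text{ on }[v_i,v_{i+1}],\quad1\le i\le k.
$$
Let $i(x)$ be the largest $i\le k$ with $s_i\le x$, and set
$$
H(v|x)=\min\{1,\;B(v)/B(v_{i(x)+1})\},\qquad 0\le v\le1.\tag{3}
$$
Each parental class faces a ceiling. Conditional on falling below a common ceiling, children of different classes have the same distribution. The resulting curve is the sawtooth
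$$
u(s)=\frac{s_{i+1}-s}{s_{i+1}-s_i+\tau},\qquad s_i<s<s_{i+1}.\tag{4}
$$
For small $\tau$, classes of width $\tau$ are asymptotically least favorable. At $\tau=0.1$, the choice $s_i=i/10$ gives $M(0.1)\ge0.874$.

## 3 Efficient Estimation

### 3.1 Isotonic Beta Estimators

Order the families by parental income, and let $R_r\in\{1,\dots,n\}$ be the sample rank of the child in family $r$. The estimator has two steps.

First, choose $a_1,\dots,a_n$ to minimize
$$
\sum_{r=1}^n\big(1\{R_r>r+n\tau\}-a_r\big)^2\quad\text{subject to}\quad a_{r+1}\ge a_r-\frac{\log n}{n},
$$
and let $\widetilde u_r$ be $a_r$ truncated to $[0,1]$. After adding the trend $r\log n/n$, this is an ordinary isotonic regression.

Second, with $P_{m,k}(s)=\binom mks^k(1-s)^{m-k}$, define the isotonic beta (IB) estimator
$$
\widehat u^{\rm IB}(s)\equiv\sum_{r=1}^nP_{n-1,r-1}(s)\,\widetilde u_r.
$$
The first step removes the noise in the mobility indicators. The second spreads each fitted jump according to the uncertainty about its population rank. Neither step uses $K$.

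### 3.2 Asymptotic Properties

Let $\mathcal N(P,\delta)$ consist of the distributions $P'$ with $dP'/dP=g(U)$ for some $g$ satisfying $|g-1|\le\delta$. They reweight parental income slightly and leave the conditional distribution of child income unchanged.

**Theorem 1.** *Fix $\tau\in[0,1)$ and suppose $P$ satisfies Assumption 1. If $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$, then*
$$
\lim_{n\to\infty}\sqrt n\,\inf_{\widehat u}\sup_{P'\in\mathcal N(P,\delta_n)}\operatorname{IMSE}(\widehat u,P')=\frac{\mathcal J(u)}{\sqrt\pi},
$$
*and $\widehat u^{\rm IB}$ attains the limit.*

Combining this bound with Proposition 2 leads to our main result.

**Theorem 2.**

*(a) Fix $\tau\in(0,1)$. For $\mathcal P=\mathcal A$ and for $\mathcal P=\mathcal H$,*
$$
\lim_{n\to\infty}\sqrt n\,\inf_{\widehat u}\sup_{P\in\mathcal P}\operatorname{IMSE}(\widehat u,P)=\frac{M(\tau)}{\sqrt\pi}.
$$

*(b) For $\tau=0$ and $\mathcal P=\mathcal B_K$, with $K\ge2$ an integer, the corresponding limit is $M_0(K)/\sqrt\pi$.*

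*The estimator $\widehat u^{\rm IB}$ attains each of these limits.*

**Remark 1.** Smoothness without a numerical bound on the derivatives does not help. The Bernstein approximations of an affiliated copula are affiliated, by the Cauchy–Binet formula, and their densities converge in $L^1$. For fixed $n$ and fixed marginals, the IMSE of a $[0,1]$-valued estimator is continuous under this convergence, because $\int|u_c-u_{c'}|\le\iint|c-c'|$. Part (a) therefore holds with the same constant over affiliated *polynomial* copulas. These satisfy the smoothness condition of LSC, so no estimator achieves the rate $n^{-4/5}$ uniformly under that condition.

**Remark 2.** Suppose Assumption 1 holds and $F_0$ is known. We can then estimate $u(s)$ by the value $\widetilde u_r$ of the family whose true parental rank is nearest to $s$. The largest spacing of these ranks is $O(\log n/n)$ with probability $1-O(1/n)$, and $u$ has variation at most $2K+1$. Lemma 2 in the appendix then gives an IMSE of $O(n^{-2/3}\log^3n)$. Thus the leading term in both theorems is entirely due to the unknown parental marginal.

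**Remark 3.** Stochastic monotonicity alone does not permit uniformly consistent estimation. For $\tau\in(0,1/2)$, let $Y_0$ be uniform on $(0,1)$ and $Y_1=Y_0+2\tau\xi$, with $\xi$ an independent Bernoulli$(p)$ variable. Then $u(s)=p\,1\{p<1/2\}$ on $(0,1-2\tau)$. This is discontinuous in $p$, although the distribution is continuous in total variation.

Nor does affiliation alone suffice at $\tau=0$. Take closed income classes with independence within each: two outer classes of mass $1/3$, and $n$ middle classes of mass $1/(3n)$. Moving mass $1/(6n)$ from the top class to the bottom class is asymptotically undetectable. It changes the curve by $1/2$ on almost the whole middle third.

## 4 Empirical Bernstein Copula-Based Estimators

For $m\le n$, define the weights
$$
w_r(s)\equiv\frac mn\,P_{m-1,\lceil mr/n\rceil-1}(s).
$$
The empirical Bernstein copula-based (EBC) estimator of LSC can be written as
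$$
\widehat u^{\rm EBC}_{m,n}(s)=1-\sum_{r=1}^n\sum_{\ell=0}^mw_r(s)P_{m,\ell}(s+\tau)\,1\{R_r/n\le\ell/m\}.\tag{5}
$$
The case $m=n$ is their estimator $\widehat u^\beta$, based on the empirical beta copula of Segers, Sibuya, and Tsukahara (2017). Put
$$
\kappa_{m,n}\equiv\sqrt{\frac2m+\frac2n}-\frac1{\sqrt m},\qquad S(u)\equiv\int_0^{1-\tau}\frac{u(s)\{1-u(s)\}}{2\sqrt\pi\,\sigma(s)}\,ds.
$$

**Theorem 3.** *Suppose $P$ satisfies Assumption 1, and let $m=m_n\le n$ be deterministic and common to all $s$.*

*(a) If $m\to\infty$, then*
$$
\operatorname{IMSE}(\widehat u^{\rm EBC}_{m,n},P)=\kappa_{m,n}\frac{\mathcal J(u)}{\sqrt\pi}+\frac{\sqrt m}{n}S(u)+o(m^{-1/2}).
$$

*(b) If $\mathcal J(u)>0$, then $\liminf_n\sqrt n\operatorname{IMSE}(\widehat u^{\rm EBC}_{m,n},P)>\mathcal J(u)/\sqrt\pi$. The limit is infinite if $m/n\to0$.*

*(c) In either setting of Theorem 2, with $M$ denoting $M(\tau)$ or $M_0(K)$,*
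$$
\limsup_{n\to\infty}\sqrt n\,\sup_{P\in\mathcal P}\operatorname{IMSE}(\widehat u^\beta,P)\le\frac M{\sqrt\pi}+\frac{\sqrt\pi}8.
$$

The second term in (a) is the integrated variance term of LSC, and the first replaces their squared bias. At $m=n$, the first term equals the efficiency bound. The empirical beta estimator thus smooths jumps by exactly the right amount, and the isotonic step removes its remaining first-order error.

This reverses the ranking that LSC find in smooth designs, where $\widehat u^\beta$ has a large IMSE and $m=n^{1/2}$ performs well. Under affiliation with $\tau=0.1$, the worst-case IMSE of $\widehat u^\beta$ is asymptotically at most $1.45$ times the minimax value. For $m=n^{1/2}$, the ratio grows at least as fast as $n^{1/4}$.

## 5 Conclusion

We have obtained exact asymptotic minimax bounds for the upward rank mobility curve, under affiliation for fixed $\tau>0$ and under stochastic monotonicity with an integer density bound for $\tau=0$. In both cases the binding difficulty is locating jumps on the scale of population ranks. The results are first order. Our bound on the isotonic error exceeds $n^{-2/3}$, against a leading term of order $n^{-1/2}$, so the limits may be approached slowly. We also do not claim that the IB estimator matches the Bernstein rate at a fixed smooth copula.

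## A Proofs

Constants implicit in $\lesssim$ and $O(\cdot)$ depend at most on $K$. We repeatedly use $\int_0^1H(v|x)\,dx=v$ for $v\in[0,1]$.

### Proof of Proposition 1

Taking $v'=1$ in (1) gives Assumption 1(i). For $x<x'$ and $x<v<v'\le1$, rewrite (1) as
$$
H(v|x')\{H(v'|x)-H(v|x)\}\le H(v|x)\{H(v'|x')-H(v|x')\}.
$$
Integrate over $x'\in(x,1)$. Since $\int_x^1H(v|x')\,dx'\ge v-x$, we get
$$
(v-x)\{H(v'|x)-H(v|x)\}\le v'-v.
$$
Hence $H(\cdot|x)$ is $(2/\tau)$-Lipschitz on $[x+\tau/2,\infty)$, which gives (ii).

Under Assumption 1, for $s<s'\le s+1/K$,
$$
H(s'+\tau|s')\le H(s'+\tau|s)\le H(s+\tau|s)+K(s'-s).
$$
Thus $u(s)+Ks$ is nondecreasing. The last bound follows from (ii) and $H(1|s)=1$ when $1-\tau-s\le1/K$, and is trivial otherwise. ∎

### Proof of Proposition 2

*(a) Upper bound.* For $0<s<1-\tau$, put
$$
G(s)=H(s+\tau|s),\qquad a(s)=\int_s^1H(s+\tau|x)\,dx.
$$
Then $\tau\le a(s)\le(1-s)G(s)$, so $G(s)>0$. Define
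$$
t(s)=s+\frac{a(s)}{G(s)}=\int_0^1\min\Big\{1,\frac{H(s+\tau|x)}{H(s+\tau|s)}\Big\}dx\ \in[s+\tau,1].
$$

The key fact is that $t$ is nondecreasing. Let $s<s'$. For $x\le s'$, the integrand defining $t(s')$ equals one. For $x>s'$, (1) and stochastic monotonicity give
$$
\frac{H(s+\tau|x)}{H(s+\tau|s)}\le\frac{H(s'+\tau|x)}{H(s'+\tau|s)}\le\frac{H(s'+\tau|x)}{H(s'+\tau|s')}.
$$

Write $t=t(s)$, $t'=t(s')$, and $h=s'-s$. We have $a(s')\ge a(s)-h\ge a(s)(1-h/\tau)$, and hence
$$
\frac{G(s')}{G(s)}=\frac{a(s')}{a(s)}\cdot\frac{t-s}{t'-s'}\ge\frac{t-s}{t'-s}-\frac h\tau.
$$
Since $u=1-G$ and $G\le1$, it follows that
$$
u(s')-u(s)-\frac h\tau\le\frac{t'-t}{t'-s}.
$$
The function $x\mapsto\sigma(x)/(t'-x)^2$ increases on $(0,t')$, because $t'\le1$ makes its logarithmic derivative positive:
$$
\frac1{2x}-\frac1{2(1-x)}+\frac2{t'-x}>0.
$$
As $s\le t-\tau$, we conclude that
$$
\sigma(s)\Big(u(s')-u(s)-\frac h\tau\Big)_+^2\le\sigma(t-\tau)\Big(\frac{t'-t}{t'-t+\tau}\Big)^2.\tag{6}
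$$

Apply (6) to finitely many disjoint intervals $[s,s']\subset(0,1-\tau)$. The corresponding intervals $[t-\tau,t'-\tau]$ lie in $(0,1-\tau]$ and have disjoint interiors. Their endpoints, together with $1-\tau$, form a partition as in (2). The left sides of (6) therefore sum to at most $M(\tau)$.

This inequality and the conclusions of Proposition 1 about $u$ survive pointwise limits. Shrinking the intervals around any finite set of jumps proves $\mathcal J(u)\le M(\tau)$.

*Sharpness.* We first check that (3) defines a copula. On $[v_i,v_{i+1}]$, the function $B(v)$ is proportional to $v-s_i$. Thus $\int_0^1H(v|x)\,dx=s_i+d_i(v-s_i)$ for a constant $d_i$. The integral equals $v$ at $v_{k+1}=1$, so downward induction gives $d_i=1$ for every $i$.

The density is $B'(v)1\{v\le v_{i(x)+1}\}/B(v_{i(x)+1})$. It is affiliated because it has product form below a nondecreasing ceiling. Substitution gives (4), for which $\mathcal J$ is the sum in (2).

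*Small $\tau$.* A gap of length $q$ satisfies $\tau q^2/(q+\tau)^2\le q/4$, with equality at $q=\tau$. After multiplying the sum in (2) by $\tau$, the gaps with $q\le\sqrt\tau$ therefore contribute at most $\frac14\int_0^1\sigma+o(1)$. There are at most $\tau^{-1/2}$ longer gaps, and each contributes at most $\tau$. Gaps of length $\tau$ attain the bound in the limit, and $\int_0^1\sigma=\pi/8$.

*(b)* Put $D(s)=Ks-1+u(s)$. The density bound gives $1-u(s)\le Ks$ and $u(s)\le K(1-s)$. Thus $D$ is nondecreasing and
$$
D(s)\in[Ks-1,Ks]\cap[0,K-1].
$$
These properties also hold for pointwise limits.

We construct a weight $\omega$ whose integral over each jump of $D$ bounds the contribution of that jump to $\mathcal J$. Let $f(x)=\sigma(x/K)$ and $x_0=K/2$. The function $f$ is concave, $f'(x_0)=0$, and $|f'|\le f/2$ on $[1,K-1]$. For $y\in(0,K-1]$, set
$$
\omega(y)=f(x_0)+\sum_{l\ge0:\ y-l>x_0}f'(y-l)-\sum_{l\ge1:\ y+l\le x_0}f'(y+l).
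$$
Let $x\in[1,K-1]$ and $y\in(x-1,x]$. The sums then run over the points of $y+\mathbb Z$ between $x_0$ and $x$. On that interval, $f'$ has one sign and $|f'|$ is monotone with maximum $|f'(x)|$. Averaging over $y$, and comparing a monotone sum with its integral, we obtain
$$
\int_{x-1}^x\omega=f(x),\qquad|\omega(y)-f(x)|\le|f'(x)|\le f(x)/2.\tag{7}
$$

Consider a jump of size $J$ at $s$, and put $A=(D(s-),D(s+))$. Let $x$ be the point of $[1,K-1]$ nearest to $Ks$. Then $A\subset[x-1,x]$ and $f(x)\ge\sigma(s)$. Applying (7) to $A$ and to its complement in $[x-1,x]$ gives
$$
\int_A\omega\ge f(x)\max\{J/2,\;1-\tfrac32(1-J)\}\ge\sigma(s)J^2.
$$
The sets $A$ are disjoint and $\omega\ge0$. Hence $\mathcal J(u)\le\int_0^{K-1}\omega=M_0(K)$.

Finally, take the copula with density $K$ on the squares $((j-1)/K,j/K)^2$. Its curve has a unit jump at each $j/K$, $1\le j<K$, and so attains the bound. ∎

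### Two auxiliary lemmas

Let $U_{(r)}$ be the ordered population ranks of the sampled parents, and let $V_{[r]}$ be the population ranks of their children. Given all the $U_{(r)}$, the $V_{[r]}$ are independent with distribution functions $H(\cdot|U_{(r)})$. The first lemma gives the risk of the noiseless smoother
$$
\bar u(s)=\sum_rw_r(s)\,u(U_{(r)}).
$$

**Lemma 1.** *(a) If $P$ satisfies Assumption 1, $m\le n$, and $m\to\infty$, then*
$$
\mathrm E\|\bar u-u\|^2=\kappa_{m,n}\mathcal J(u)/\sqrt\pi+o(m^{-1/2}).
$$

*(b) Let $m=n$, and let $P_n$ satisfy Assumption 1 with a common $K$. Suppose their curves $u_n$ converge to $u_\infty$ at its continuity points, where $u_\infty(s)+Ks$ is nondecreasing. Then*
$$
\limsup_n\sqrt n\,\mathrm E\|\bar u_n-u_n\|^2\le\mathcal J(u_\infty)/\sqrt\pi.
$$

*Proof.* Let $L_s\sim\operatorname{Bin}(m-1,s)$ be independent of the data, and put $b(s)=\max_kP_{m-1,k}(s)$. The standard bound $b(s)\lesssim\min\{1,1/(\sqrt m\,\sigma(s))\}$ gives $\int b\lesssim m^{-1/2}$ and $\int b^2\lesssim\log m/m$.

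The function $\phi(y)=P_{m-1,\lceil y\rceil-1}(s)$ is unimodal, with variation at most $2b(s)$. Sums of the weights $w_r(s)$ are Riemann sums of $\phi$ with mesh $m/n\le1$. The same reasoning applies to $\phi^2$. Consequently, for $0\le j\le n$,
$$
\Big|\sum_{r>j}w_r(s)-\Pr\Big(\frac{L_s}m\ge\frac jn\Big)\Big|\le3b(s),\qquad
\sum_rw_r(s)^2=\frac mn\Big\{\sum_kP_{m-1,k}(s)^2+O(b(s)^2)\Big\}.\tag{8}
$$

Outside a countable set, $u(s)=u(0+)+\mu((0,s])$. Here $\mu=\nu-K\,\mathrm{Leb}$, and $\nu$ is a nonnegative measure of mass at most $K+1$. Put $N_x=\#\{r:U_{(r)}<x\}$ and
$$
e_x(s)=\Pr(L_s/m\ge N_x/n\mid N_x)-1\{s\ge x\}.
$$
By (8), $\bar u(s)-u(s)=\int e_x(s)\,\mu(dx)+O(b(s))$.

Define $\Gamma(x,y)=\mathrm E\int_0^{1-\tau}e_xe_y\,ds$. Hoeffding's inequality gives $\mathrm Ee_x(s)^2\le\mathrm E|e_x(s)|\lesssim e^{-c_1m(s-x)^2}$. By Cauchy–Schwarz,
$$
|\Gamma(x,y)|\lesssim m^{-1/2}e^{-c_2m(x-y)^2},\tag{9}
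$$
where $c_1,c_2>0$ are absolute constants. It follows that, uniformly under Assumption 1,
$$
\mathrm E\|\bar u-u\|^2=\iint\Gamma\,d\mu\,d\mu+o(m^{-1/2}).\tag{10}
$$

To evaluate the diagonal of $\Gamma$, take any subsequence along which $x_n\to x$ and $m/n\to\gamma\in[0,1]$. Put $s=x_n+z/\sqrt m$. If $0<x<1$, the central limit theorem gives
$$
e_{x_n}(s)\Rightarrow\Phi\big(z/\sigma(x)-\sqrt\gamma\,Z\big)-1\{z\ge0\},\qquad Z\sim N(0,1).
$$
If $x\in\{0,1\}$, Chebyshev's inequality gives the limit zero for $z\ne0$.

For independent $X,X'\sim F$ with finite mean, we have the identity (Gneiting and Raftery, 2007)
$$
\int(F(z)-1\{z\ge0\})^2dz=\mathrm E|X|-\tfrac12\mathrm E|X-X'|.
$$
Applied conditionally on $Z$, it shows that the limit above has expected integrated square $\sigma(x)\{\sqrt{2+2\gamma}-1\}/\sqrt\pi$. Dominated convergence now yields
$$
\Gamma(x,x)\le\kappa_{m,n}\sigma(x)/\sqrt\pi+o(m^{-1/2})\tag{11}
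$$
uniformly in $x$, with equality for each fixed $x\in(0,1-\tau)$.

By (9), $\sqrt m\,\Gamma$ is bounded and tends to zero off the diagonal. On the diagonal, $\mu\otimes\mu$ charges only the jumps of $u$. Dominated convergence in (10) proves (a).

For (b), pass to a subsequence along which the measures $\nu_n$ converge weakly on $[0,1]$ to some $\nu_\infty$. Its atoms in $(0,1)$ are the jumps of $u_\infty$. By (9), the terms of (10) involving Lebesgue measure are $O(1/n)$. Since $\kappa_{n,n}=n^{-1/2}$, (9), (11), and Cauchy–Schwarz give, for each $h>0$ and uniformly in $(x,y)$,
$$
\sqrt n\,\Gamma(x,y)\le\sqrt{\sigma(x)\sigma(y)/\pi}\;1\{|x-y|\le h\}+o(1).
$$
The leading term is upper semicontinuous. Apply the portmanteau theorem to $\nu_n\otimes\nu_n$ and let $h\downarrow0$. The resulting bound is $\pi^{-1/2}\sum_x\sigma(x)\nu_\infty(\{x\})^2$. This equals $\mathcal J(u_\infty)/\sqrt\pi$ because $\sigma(0)=\sigma(1)=0$. ∎

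To handle the sample ranks, put $\varepsilon_m=8\sqrt{\log m/m}$. Let $\mathcal E_m$ be the event that the empirical distribution functions of $U$ and $V$ are both uniformly within $\varepsilon_m/4$ of the identity. For $m\le n$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(\mathcal E_m^c)\lesssim m^{-8}$. Define
$$
Z_r=1\{V_{[r]}>U_{(r)}+\tau\},\qquad Z_r^\pm=1\{V_{[r]}>U_{(r)}+\tau\mp\varepsilon_m\}.
$$
Once $\varepsilon_m\le1/K$, the conditional means of $Z_r^\pm$ given the parental ranks are within $K\varepsilon_m$ of $u(U_{(r)})$.

**Lemma 2.** *Uniformly under Assumption 1, with $m=n$ and $n$ large,*
$$
\mathrm E\|\widehat u^{\rm IB}-\bar u\|^2\le\frac1n\sum_r\mathrm E\{\widetilde u_r-u(U_{(r)})\}^2\lesssim n^{-2/3}\log^2n.
$$

*Proof.* The first inequality follows from Jensen's inequality and $\int_0^1P_{n-1,r-1}=1/n$.

For the second, we use the formula for isotonic regression (Robertson, Wright, and Dykstra, 1988):
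$$
\operatorname{iso}(y)_r=\min_{j\ge r}\max_{i\le r}\bar y_{i:j}=\max_{i\le r}\min_{j\ge r}\bar y_{i:j},
$$
where $\bar y_{i:j}$ is the average of $y_i,\dots,y_j$. In particular, $\operatorname{iso}$ preserves coordinatewise order and commutes with adding a constant.

Let $\lambda=\log n\ge K$ and $f_r=u(U_{(r)})+\lambda U_{(r)}$. This sequence is nondecreasing, with range at most $\lambda+1$. Let $\xi_r^\pm$ be $Z_r^\pm$ minus its conditional mean. On $\mathcal E_n$ we have $Z_r^-\le1\{R_r>r+n\tau\}\le Z_r^+$, so
$$
f_r+\xi_r^--2\lambda\varepsilon_n\le1\{R_r>r+n\tau\}+\lambda r/n\le f_r+\xi_r^++2\lambda\varepsilon_n.
$$
Order preservation then gives
$$
|\widetilde u_r-u(U_{(r)})|\le\max_\pm|\operatorname{iso}(f+\xi^\pm)_r-f_r|+3\lambda\varepsilon_n.
$$

What remains is a standard isotonic risk calculation, as in Zhang (2002). Condition on the parental ranks and let $\xi$ be either noise vector. Split $\{1,\dots,n\}$ into $O(\lambda n^{1/3})$ consecutive blocks on which $f$ varies by at most $n^{-1/3}$. If $j$ ends the block containing $r$, then
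$$
\operatorname{iso}(f+\xi)_r-f_r\le n^{-1/3}+\max_{i\le r}|\bar\xi_{i:j}|.
$$
Doob's inequality on dyadic ranges of $j-i+1$ bounds the second moment of this maximum by $16/(j-r+1)$. The lower deviation is treated in the same way, using the start of the block.

Summing over $r$ gives a mean squared error of $O(n^{-2/3}+\lambda n^{-2/3}\log n)$. The contributions of $\lambda\varepsilon_n$ and $\mathcal E_n^c$ are smaller. ∎

### Proof of Theorem 1

Let $P'\in\mathcal N(P,\delta)$ with $\delta\le1/(4K)$. The population ranks under $P'$ are $\Psi(U)$ and $\Xi(V)$, where
$$
\Psi(x)=\int_0^xg,\qquad\Xi(v)=\int_0^1g(x)H(v|x)\,dx.
$$
Both maps have slopes in $[1-\delta,1+\delta]$ and are within $\delta$ of the identity. The new conditional distribution function is $H(\Xi^{-1}(v)|\Psi^{-1}(x))$. Hence $P'$ satisfies Assumption 1 with $2K$, and its curve $u_{P'}$ obeys
$$
|u_{P'}(s)-u(\Psi^{-1}(s))|\le2K\delta.\tag{12}
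$$

*Upper bound.* By (12), the curves of any sequence $P_n\in\mathcal N(P,\delta_n)$ converge to $u$ at its continuity points. Lemmas 1(b) and 2 and the triangle inequality give
$$
\limsup_n\sqrt n\operatorname{IMSE}(\widehat u^{\rm IB},P_n)\le\mathcal J(u)/\sqrt\pi.
$$

*Lower bound.* We may restrict attention to $[0,1]$-valued estimators. Select jumps $x_1<\dots<x_k$ of $u$, with sizes $J_j$. Put $x_0=\theta_0=0$ and $x_{k+1}=\theta_{k+1}=1$. For $\eta>0$, give $(\theta_{j+1}-\theta_j)_{j=0}^k$ the Dirichlet prior with parameters $\eta n(x_{j+1}-x_j)$. Define $P_\theta$ by
$$
g=\frac{\theta_{j+1}-\theta_j}{x_{j+1}-x_j}\quad\text{on }(x_j,x_{j+1}).
$$
Under the prior, $\sqrt n(\theta_j-x_j)$ is tight. Thus $P_\theta\in\mathcal N(P,\delta_n)$ with probability tending to one.

Fix $T>0$ and let $I_j=[x_j-T/\sqrt n,\;x_j+T/\sqrt n]$. For large $n$ these are disjoint subsets of $(0,1-\tau)$. Since $\Psi(x_j)=\theta_j$, (12) gives
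$$
u_{P_\theta}(s)=u(x_j-)+J_j1\{s>\theta_j\}+o(1),
$$
uniformly over $s\in I_j\setminus\{\theta_j\}$ and $P_\theta\in\mathcal N(P,\delta_n)$.

Consider the loss
$$
\sqrt n\sum_j\int_{I_j}\big(\widehat u(s)-u(x_j-)-J_j1\{s>\theta_j\}\big)^2ds.
$$
It is at most $2Tk$, so prior mass outside the neighborhood contributes $o(1)$ to its expectation. The posterior mean minimizes that expectation. Therefore
$$
\sqrt n\sup_{P'\in\mathcal N(P,\delta_n)}\operatorname{IMSE}(\widehat u,P')\ge\sum_jJ_j^2\,\mathrm E\Big[\sqrt n\int_{I_j}\Pi_j(1-\Pi_j)\,ds\Big]-o(1),\tag{13}
$$
where $\Pi_j$ is the posterior distribution function of $\theta_j$.

The likelihood is $\prod_ig(F_0(Y_{i0}))$, with $F_0$ the marginal of the fixed distribution $P$. By conjugacy, $\Pi_j$ is the beta distribution with parameters $\eta nx_j+N_j$ and $\eta n(1-x_j)+n-N_j$, where $N_j=\#\{i:F_0(Y_{i0})\le x_j\}$.

Under the joint law of the prior and the data, $(N_j-nx_j)/\sqrt n$ is tight. The normal approximation to the beta distribution gives, uniformly in $z$,
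$$
\Pi_j(x_j+z/\sqrt n)=\Phi\Big(\frac{\sqrt{1+\eta}\,(z-\zeta_{nj})}{\sigma(x_j)}\Big)+o_p(1),\qquad\zeta_{nj}=\frac{N_j-nx_j}{(1+\eta)\sqrt n}.
$$
Let $n\to\infty$ and then $T\to\infty$ in (13). Since $\zeta_{nj}$ is tight and $\int\Phi(1-\Phi)=1/\sqrt\pi$, the lower bound becomes
$$
\sum_jJ_j^2\sigma(x_j)\big/\sqrt{\pi(1+\eta)}.
$$
Finally, let $\eta\downarrow0$ and let the selected jumps exhaust those of $u$. ∎

### Proof of Theorem 2

*Upper bounds.* Take any sequence $P_n$ in the class. By Proposition 1 and Helly's theorem, every subsequence of its curves has a further subsequence converging pointwise to some $u_\infty$. Along it, Lemmas 1(b) and 2 bound the upper limit of $\sqrt n\operatorname{IMSE}(\widehat u^{\rm IB},P_n)$ by $\mathcal J(u_\infty)/\sqrt\pi$. Proposition 2 bounds this by the stated constant.

*Lower bounds.* If $P$ has copula density $c$, then $P'\in\mathcal N(P,\delta)$ has copula density
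$$
c(\Psi^{-1}(x),\Xi^{-1}(v))\big/\Xi'(\Xi^{-1}(v)).
$$
Reweighting therefore preserves affiliation and stochastic monotonicity, and it multiplies a density bound by at most $1/(1-\delta)$.

For (a), apply Theorem 1 to each staircase copula and take the supremum.

For (b), mix the extremal copula of Proposition 2(b) with the independence copula, giving the latter weight $\eta\in(0,1)$. The mixture is stochastically monotone, with density at most $K-\eta(K-1)<K$. Its small neighborhoods thus lie in $\mathcal B_K$, and its curve has $\mathcal J=(1-\eta)^2M_0(K)$. Apply Theorem 1 and let $\eta\downarrow0$. ∎

### Proof of Theorem 3

*(a)* We first compare (5) with $u^Z(s)=\sum_rw_r(s)Z_r$. At most $n/m+1$ indices share a value of $\lceil mr/n\rceil$. Hence $\sum_rw_r\le2$ and $\sum_rw_r^2\le2(m/n)b(s)$.

By Hoeffding's inequality, the pairs $(r,\ell)$ with $|r/n-s|>\varepsilon_m/4$ or $|\ell/m-s-\tau|>\varepsilon_m/4$ have total weight $O(1/m)$ in (5). For all other pairs, on $\mathcal E_m$,
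$$
Z_r^-\le1\{R_r/n>\ell/m\}\le Z_r^+.
$$
Using $|\sum_rw_r-1|\le3b(s)$ from (8), we obtain on $\mathcal E_m$
$$
|\widehat u^{\rm EBC}_{m,n}(s)-u^Z(s)|\le\sum_rw_r(s)(Z_r^+-Z_r^-)+3b(s)+O(1/m).
$$
Given the parental ranks, the sum on the right has mean at most $4K\varepsilon_m$ and variance at most $4K\varepsilon_mb(s)$. Both $\widehat u^{\rm EBC}_{m,n}$ and $u^Z$ are bounded, so
$$
\mathrm E\|\widehat u^{\rm EBC}_{m,n}-u^Z\|^2\lesssim\log m/m.\tag{14}
$$

Conditional independence gives
$$
\mathrm E\|u^Z-u\|^2=\mathrm E\|\bar u-u\|^2+\int_0^{1-\tau}\sum_rw_r(s)^2\,\mathrm E\big[u(U_{(r)})\{1-u(U_{(r)})\}\big]ds.\tag{15}
$$
By (8) and the local central limit theorem,
$$
\frac n{\sqrt m}\sum_rw_r(s)^2\to\frac1{2\sqrt\pi\,\sigma(s)},
$$
and the left side is dominated by a multiple of the integrable function $1/\sigma(s)$. Indices with $|r/n-s|>\varepsilon_m/4$ contribute a vanishing fraction of this sum. For the other indices, $|U_{(r)}-s|\le\varepsilon_m/2$ on $\mathcal E_m$.

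Since $u$ is continuous almost everywhere, the last term of (15) equals $(\sqrt m/n)\{S(u)+o(1)\}$. Lemma 1(a) and (14) complete the proof of (a).

*(b)* By Proposition 1, a curve with a jump must return from a positive value to zero while falling with slope at most $K$. It therefore lies in $(0,1)$ on a set of positive measure, and $S(u)>0$.

Along a subsequence with bounded $m$, the estimator is a polynomial of bounded degree. It stays a positive distance from the discontinuous function $u$. If $m\to\infty$ and $m/n\to0$, part (a) gives an IMSE of exact order $m^{-1/2}$. In both cases $\sqrt n\operatorname{IMSE}\to\infty$.

If $m/n\to\gamma>0$, then
$$
\sqrt n\operatorname{IMSE}\to\big(\sqrt{2/\gamma+2}-\gamma^{-1/2}\big)\frac{\mathcal J(u)}{\sqrt\pi}+\sqrt\gamma\,S(u).
$$
The factor in parentheses is at least one, which gives the strict inequality.

*(c)* For $m=n$, the last term of (15) is at most
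$$
\frac14\int_0^1\sum_rw_r(s)^2ds=\frac{\sqrt\pi/8+o(1)}{\sqrt n},
$$
whatever the copula. The first term is uniformly at most $\{M/\sqrt\pi+o(1)\}/\sqrt n$, by the subsequence argument in the proof of Theorem 2. The bound (14) is also uniform, and the claim follows. ∎
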